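# A Short Proof of the Recovery Threshold of Cross-Iteration Coded Computing

Claude

*Autonomous unpublished manuscript*

***Abstract*—The cross-iteration coded computing scheme of Haddadpour, Yang, Cadambe and Grover runs $n$ iterations of a linear algorithm with an $N\times N$ matrix in one round of communication. For any divisor $m$ of $N$, each worker uses $O(nN^2/m)$ storage and operations, and any $2m^{\lceil n/2\rceil}-1$ workers determine the output in exact arithmetic. We give a short proof of this result, including its multi-round and flexible-threshold versions. We view each worker as running the uncoded iteration with low-rank substitutes for the identity matrix inserted between the steps. The substitutes depend on a scalar parameter, and one use of the triangle inequality shows that they never change the constant term in that parameter. No convolution of coefficients is computed, even and odd iterations are treated together, and different iterations need no alignment.**

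## I. Introduction

This paper gives a short, self-contained proof of the main result of Haddadpour, Yang, Cadambe and Grover [1] on *cross-iteration coded computing* (CICC). The theorem and the code are theirs. Our contribution is to the analysis:

- We factor the code away from the data. The coded iteration becomes the uncoded one plus an interference term that has no constant coefficient.
- From this single fact we obtain the one-round algorithm, the trade-off between rounds and storage, and the flexible recovery thresholds.

### A. Motivation: Many Iterations in One Round

Let $\mathbf A$ be a real $N\times N$ matrix and let $\mathbf x^{(0)},\mathbf y\in\mathbb R^N$ be the inputs. As in [1], consider an algorithm whose $t$-th iterate is

$$
\mathbf x^{(t)}=p^{(t)}(\mathbf A)\mathbf x^{(0)}+q^{(t)}(\mathbf A)\mathbf y
=\sum_{k=0}^{t}\mathbf A^k\big(\alpha_k^{(t)}\mathbf x^{(0)}+\beta_k^{(t)}\mathbf y\big), \tag{1}
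$$

where the polynomials $p^{(t)},q^{(t)}$ are known and have coefficients $\alpha_k^{(t)},\beta_k^{(t)}$. Gradient descent on a quadratic loss has this form, with or without acceleration.

A master node wants to compute $\mathbf x^{(n)}$ using $P$ workers. Dividing the rows of $\mathbf A$ among them costs one round of communication per iteration, and every worker must answer in every round. CICC spends extra storage and computation to remove both requirements.

### B. Contribution: A Short Proof

The guarantees of [1, Sections II and III] can be collected as follows. Arithmetic is exact throughout.

**Theorem 1.** *Let $n,P\ge1$ and let $m$ divide $N$. There is an offline encoding, independent of the input vectors and of the polynomials in (1), that gives each of $P$ workers $n$ matrices with $N^2/m$ entries, each linear in $\mathbf A$, and has the following properties.*

*(a) (One round.) Each worker receives $\mathbf x^{(0)},\mathbf y$, performs $n$ steps of $O(N^2/m)$ operations each, and returns one vector of length $N$. The master recovers $\mathbf x^{(n)}$ from any $2m^{\lceil n/2\rceil}-1$ workers.*

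*(b) (Several rounds.) If $\ell$ divides $n$, the first $n/\ell$ matrices of each worker suffice to compute $\mathbf x^{(n)}$ in $\ell$ rounds, using any $2m^{\lceil n/(2\ell)\rceil}-1$ workers in each round. A worker performs $O(nN^2/m)$ operations in total and exchanges $O(N)$ scalars per round.*

*(c) (Flexible thresholds.) Suppose that each worker in (a) instead returns two vectors of length $N$ for each step it has completed. Then, for every $1\le t\le n$, the master recovers $\mathbf x^{(t)}$ from any $2m^{\lceil t/2\rceil}-1$ workers that have completed at least $t$ steps.*

The shortest earlier proof we know is that of [1], which has three algebraic parts. For even powers of $\mathbf A$, an induction evaluates a convolution of block coefficients using divisibility and degree constraints. For odd powers, a second calculation locates $m$ separate coefficients and reassembles them. A further lemma then moves the different powers of $\mathbf A$ to a common degree so that they can be added. We replace all three parts by Lemma 1, which is proved by one application of the triangle inequality to the exponents.

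### C. Related Work

CICC builds on the MatDot and $n$-matrix codes of Dutta et al. [3], which are the source of the geometrically growing exponents used here. The report [2] treats the recursion $\mathbf x\mapsto\mathbf A\mathbf x+\mathbf Q\mathbf y$ for even $n$. Fan et al. [4] code a single chain of matrices with general partitions. Their threshold, as quoted in [5], specializes to $2m^{n/2}-1$ for even $n$. Gómez-Vilardebò [5] gives multivariate codes for chains that can be verified by direct expansion. For the same partition, the better of these needs $(2m-1)^{n/2}$ suitably placed evaluations, so it does not give Theorem 1.

Our proof combines three existing ideas. Inserting a low-rank matrix that equals the identity on average is standard in randomized matrix multiplication [6]; see [7] for connections between sketching and coded computing. Mital, Ling and Gündüz [8] use negative exponents to place a product of two matrices in a constant term. Finally, the observation that a large frequency cannot be cancelled by smaller ones is the classical way to compute the mean of a Riesz product [9, Ch. V]. We are not aware of an earlier analysis of CICC along these lines. The only outside fact we use is polynomial interpolation.

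Section II states the lemma and derives parts (a) and (b) of Theorem 1, and Section III derives part (c). Appendix A proves the lemma. Appendix B, which the proof does not need, translates it into the notation of [1].

## II. Cross-Iteration Coded Computing by Substituting for the Identity

### A. Preliminary Lemma

We work with Laurent polynomials in $\zeta$, that is, finite sums $\sum_{e\in\mathbb Z}\mathbf C_e\zeta^e$ with matrix or vector coefficients. The *constant term* is $\mathbf C_0$, and the *exponents* are the $e$ with $\mathbf C_e\ne\mathbf 0$. If all exponents of $f$ satisfy $|e|<M$, then $\zeta^{M-1}f$ is a polynomial of degree at most $2M-2$. Hence $f$ can be interpolated from any $2M-1$ distinct nonzero points.

Put $M_t=m^{\lceil t/2\rceil}$ for $t\ge0$. The ratios $m_t=M_t/M_{t-1}$, $t\ge1$, run through $m,1,m,1,\dots$. For $t\ge1$ define

$$
\mathbf R_t(\zeta)=\begin{bmatrix}\mathbf I&\zeta^{M_{t-1}}\mathbf I&\cdots&\zeta^{(m_t-1)M_{t-1}}\mathbf I\end{bmatrix},
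\qquad
\mathbf L_t(\zeta)=\mathbf R_t(\zeta^{-1})^T, \tag{2}
$$

where there are $m_t$ identity blocks, each of order $N/m_t$. Thus $\mathbf R_t$ shortens a vector by the factor $m_t$, and $\mathbf L_t$ brings it back to length $N$. With $\mathbf L_0=\mathbf W_0=\mathbf I_N$, set

$$
\mathbf B_t=\mathbf R_t\mathbf A\mathbf L_{t-1},
\qquad
\mathbf W_t=\mathbf L_t\mathbf B_t\mathbf B_{t-1}\cdots\mathbf B_1. \tag{3}
$$

The workers will store values of the $\mathbf B_t$, which are alternately of size $\frac Nm\times N$ and $N\times\frac Nm$. For the analysis we bracket the same product differently:

$$
\mathbf W_t=\mathbf E_t\mathbf A\mathbf W_{t-1},
\qquad\text{where }\mathbf E_t=\mathbf L_t\mathbf R_t. \tag{4}
$$

The matrix $\mathbf E_t$ is the substitute for the identity. It does not depend on $\mathbf A$.

**Lemma 1.** *For every $t\ge0$, the constant term of $\mathbf W_t$ is $\mathbf A^t$, and all exponents of $\mathbf W_t$ satisfy $|e|<M_t$.*

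The proof is in Appendix A. The following example shows the mechanism.

*Example 1.* For $m=2$,

$$
\mathbf E_1=\begin{bmatrix}\mathbf I&\zeta\mathbf I\\ \zeta^{-1}\mathbf I&\mathbf I\end{bmatrix},\qquad
\mathbf E_2=\mathbf I_N,\qquad
\mathbf E_3=\begin{bmatrix}\mathbf I&\zeta^2\mathbf I\\ \zeta^{-2}\mathbf I&\mathbf I\end{bmatrix}.
$$

The exponents of $\mathbf W_2=\mathbf A\mathbf E_1\mathbf A$ lie in $\{-1,0,1\}$. The off-diagonal blocks of $\mathbf E_3$ shift them by $\pm2$, which never gives $0$. So only the diagonal of $\mathbf E_3$, which is $\mathbf I_N$, contributes to the constant term of $\mathbf W_3$.

### B. The Distributed Algorithm

Fix distinct nonzero scalars $\zeta_1,\dots,\zeta_P$.

**Algorithm 1** CICC in factored form

1. **[A] Offline, at the master:** Send $\zeta_i$ and $\mathbf B_1(\zeta_i),\dots,\mathbf B_n(\zeta_i)$ to worker $i$.
2. **[B] Online, at worker $i$:** Set $\mathbf r_i^{(0)}:=\mathbf x^{(0)}$, $\mathbf s_i^{(0)}:=\mathbf y$ and $\mathbf U:=[\,\mathbf x^{(0)}\ \ \mathbf y\,]$.
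3. For $k=1,\dots,n$, set $\mathbf U:=\mathbf B_k(\zeta_i)\mathbf U$ and then $[\,\mathbf r_i^{(k)}\ \ \mathbf s_i^{(k)}\,]:=\mathbf L_k(\zeta_i)\mathbf U$.
4. Return $\sum_{k=0}^n\big(\alpha_k^{(n)}\mathbf r_i^{(k)}+\beta_k^{(n)}\mathbf s_i^{(k)}\big)$.
5. **[C] Post-processing, at the master:** Interpolate any $2M_n-1$ responses by a Laurent polynomial with exponents $|e|<M_n$, and output its constant term.

*Proof of Theorem 1(a).* By (3), $\mathbf r_i^{(k)}=\mathbf W_k(\zeta_i)\mathbf x^{(0)}$ and $\mathbf s_i^{(k)}=\mathbf W_k(\zeta_i)\mathbf y$. So worker $i$ returns $f_n(\zeta_i)$, where

$$
f_t(\zeta)=\sum_{k=0}^t\mathbf W_k(\zeta)\big(\alpha_k^{(t)}\mathbf x^{(0)}+\beta_k^{(t)}\mathbf y\big). \tag{5}
$$

By Lemma 1 and (1), $f_t$ has exponents $|e|<M_t$ and constant term $\mathbf x^{(t)}$. Hence line 5 outputs $\mathbf x^{(n)}$.

Each pass through line 3 takes $O(N^2/m)$ operations for $\mathbf B_k$. It takes $O(N)$ more for $\mathbf L_k$, which stacks scaled copies of $\mathbf U$, including the update of the scalar $\zeta_i^{M_{k-1}}$. Accumulating the sum in line 4 also takes $O(N)$ per step, and $N\le N^2/m$. ∎

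### C. Costs and the Number of Rounds

Each $\mathbf B_k(\zeta_i)$ is a linear combination of the $m$ row blocks or the $m$ column blocks of $\mathbf A$. A worker stores $nN^2/m$ such entries and $O(N+n)$ other scalars. Additional rounds reduce the storage.

*Proof of Theorem 1(b).* Let $d=n/\ell$. In round $j=0,\dots,\ell-1$, the master holds and sends $\mathbf A^{jd}\mathbf x^{(0)}$ and $\mathbf A^{jd}\mathbf y$. Worker $i$ runs lines 2 and 3 on these inputs for $d$ steps and returns

$$
\mathbf r_i^{(d)},\qquad \mathbf s_i^{(d)},\qquad
\sum_{k=1}^{d}\big(\alpha_{jd+k}^{(n)}\mathbf r_i^{(k)}+\beta_{jd+k}^{(n)}\mathbf s_i^{(k)}\big).
$$

By Lemma 1, any $2M_d-1$ responses determine the three corresponding constant terms. The first two are the inputs of the next round. The third is the sum of the terms of degrees $jd+1,\dots,jd+d$ in $\mathbf x^{(n)}$. The master adds these $\ell$ sums to $\alpha_0^{(n)}\mathbf x^{(0)}+\beta_0^{(n)}\mathbf y$. Each worker performs $\ell d=n$ steps in all. ∎

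If $d$ is even and no stragglers are allowed for, then $P=2m^{d/2}-1$. The storage $O(nN^2/(\ell m))$ and computation $O(nN^2/m)$ therefore hold with $m=((P+1)/2)^{2\ell/n}$. The multi-round exponent is printed as $2/\ell$ in [1, Section II-C]. We read it as $2\ell/n$, which at $\ell=1$ agrees with the one-round cost stated there.

*Remark 1.* The proof of Lemma 1 does not use that the same matrix appears at every step. If $\mathbf B_1$ is replaced by $\mathbf R_1\mathbf Q$, the constant term of $\mathbf W_t$ becomes $\mathbf A^{t-1}\mathbf Q$ for $t\ge1$. Thus an input $\mathbf y=\mathbf Q\mathbf b$, as in [1, Remark 1], is handled by counting the multiplication by $\mathbf Q$ as the first step.

## III. Flexible Recovery Thresholds

### A. Motivation

At a deadline, workers may have completed different numbers of steps. Following [1], the master should then output the latest iterate that the completed work supports.

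### B. Algorithm Description

Worker $i$ stops line 3 at the deadline, after $n_i\le n$ steps. In place of line 4, it returns $\mathbf r_i^{(k)},\mathbf s_i^{(k)}$ for $1\le k\le n_i$.

*Proof of Theorem 1(c).* For each worker with $n_i\ge t$, the master forms $f_t(\zeta_i)$ from the inputs and the returned vectors. As noted after (5), $f_t$ has exponents $|e|<M_t$ and constant term $\mathbf x^{(t)}$. So any $2M_t-1$ of these values determine $\mathbf x^{(t)}$. ∎

The master can therefore choose, after the deadline, the largest $t$ for which at least $2M_t-1$ workers have $n_i\ge t$.

## IV. Conclusion

The recovery guarantees of CICC follow from one fact: the constant term of the coded iteration obeys the uncoded recursion. The same exponent bound that protects the constant term also gives the recovery threshold. We have not addressed numerical stability, or the question in [1] of whether the storage and computation overhead is optimal.

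## Appendix A: Proof of Lemma 1

The claim holds for $\mathbf W_0=\mathbf I_N$, since $M_0=1$. Assume it for $t-1$. By (2), the $(a,b)$ block of $\mathbf E_t$ is $\zeta^{(b-a)M_{t-1}}\mathbf I$, for $0\le a,b<m_t$. The diagonal blocks make up $\mathbf I_N$, so every exponent $e$ of $\mathbf E_t-\mathbf I_N$ satisfies

$$
M_{t-1}\le|e|\le M_t-M_{t-1}.
$$

Every exponent $e'$ of $\mathbf W_{t-1}$ satisfies $|e'|<M_{t-1}$, so the triangle inequality gives $0<|e+e'|<M_t$. By (4),

$$
\mathbf W_t=\mathbf A\mathbf W_{t-1}+(\mathbf E_t-\mathbf I_N)\mathbf A\mathbf W_{t-1}.
$$

The first summand has constant term $\mathbf A^t$, the second has constant term $\mathbf 0$, and all exponents of both are less than $M_t$ in absolute value. ∎

## Appendix B: The Statements in the Notation of [1]

Let $\mathbf I_0,\dots,\mathbf I_{m-1}$ be the column blocks of $\mathbf I_N$, and put

$$
g(z)=\sum_{a=0}^{m-1}\mathbf I_az^{m-1-a},\qquad h_1(z)=\mathbf A\,g(z),\qquad h_2(z)=\sum_{a=0}^{m-1}\mathbf I_a^T\mathbf A\,z^a .
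$$

The polynomials of [1] are given by $H^{(0)}=\mathbf I_N$ and, with $z=\zeta^{m^j}$,

$$
H^{(2j+1)}=g(z)h_2(z)H^{(2j)},\qquad H^{(2j+2)}=h_1(z)h_2(z)H^{(2j)}.
$$

Here we read the last factor of [1, (7)] as $H^{(n-2)}$, as the proof in [1] does. The index defined in [1, (9)] is $K_m(t)=M_t-1$, so the number $2K_m(n)+1$ of responses used by [1, Algorithm 2] is our $2M_n-1$.

For $t=2j+1$ we have $h_2(z)=\mathbf R_t\mathbf A$ and $g(z)=\zeta^{M_t-M_{t-1}}\mathbf L_t$. Hence $H^{(t)}=\zeta^{M_t-M_{t-1}}\mathbf E_t\mathbf AH^{(t-1)}$. This also holds for even $t$, where it reads $H^{(t)}=\mathbf AH^{(t-1)}$. Comparing with (4) gives

$$
H^{(t)}=\zeta^{K_m(t)}\mathbf W_t,
\qquad
T_1^{(n)}:=\sum_{k=0}^n\alpha_k^{(n)}\zeta^{K_m(n)-K_m(k)}H^{(k)}=\zeta^{K_m(n)}\sum_{k=0}^n\alpha_k^{(n)}\mathbf W_k,
$$

and likewise for $T_2^{(n)}$, with $\beta$ in place of $\alpha$. By Lemma 1, the polynomials $H^{(n)},T_1^{(n)},T_2^{(n)}$ have degree at most $2K_m(n)$, and their coefficients of $\zeta^{K_m(n)}$ are $\mathbf A^n$, $p^{(n)}(\mathbf A)$ and $q^{(n)}(\mathbf A)$. These are Lemmas 1 and 2 of [1], together with the degree bound.

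The algorithms of [1] interpolate the ordinary polynomials $T_1^{(n)}\mathbf x^{(0)}$ and $T_2^{(n)}\mathbf y$. Their recovery thresholds therefore follow for arbitrary distinct evaluation points, including zero.
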